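# Truncated inner solves and variable shifts in the accelerated HSS iteration for saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For saddle-point problems with a Hermitian positive-definite (1,1)-block and a zero (2,2)-block, the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration converges for all positive parameters $\alpha$ and $\beta$. With optimal parameters it needs $O(\kappa^{1/4})$ steps per digit, where $\kappa$ is the condition number of the preconditioned Schur complement. We determine what remains of these properties when the shifted Schur complement system in each step, and only this system, is solved by a Galerkin method with relative energy-norm error at most $\delta<1$.

We find the exact worst-case condition for convergence. It places no restriction on $\delta$ when $\alpha\leqslant1$, and it reads $\delta<2/(\sqrt\kappa-1)$ at the optimal parameters. If the parameters are retuned, the best worst-case number of steps per digit has order $\max\{\kappa^{1/4},T\kappa^{3/4},T^2\kappa\}$, where $T=\delta/\sqrt{1-\delta^2}$. For large $\kappa$, ordinary conjugate gradient solves with unfavourably chosen step counts can make the optimal iteration diverge at a tolerance $O(\kappa^{-1/2})$. We also find the sharp bound, uniform in the constraint matrix, on how much the (2,2)-shift may vary between steps.

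*Keywords:* saddle-point problem; Hermitian and skew-Hermitian splitting; inner–outer iteration; conjugate gradient method; variable preconditioning.

## 1. Introduction

This paper concerns the linear system

$$\begin{bmatrix}B&E\\-E^*&O\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\tag{1.1}$$

with $B\in\mathbb C^{p\times p}$ Hermitian positive definite and $E\in\mathbb C^{p\times q}$ of full column rank.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai *et al.* (2003) was applied to (1.1) by Benzi & Golub (2004) and Bai *et al.* (2004). Its accelerated version, AHSS, is due to Bai & Golub (2007). It uses a shift $\operatorname{diag}(\alpha P,\beta C)$, with $\alpha,\beta>0$ and $P,C$ Hermitian positive definite. Their main method has $P=B$, and the variant in their Section 6 has $P=I$, $C=I$. Throughout, we write

- $\mu$ for the smallest eigenvalue of $P^{-1}B$;
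- $\sigma_1^2,\dots,\sigma_q^2$ for the eigenvalues of $C^{-1}E^*P^{-1}E$;
- $\kappa$ for the ratio $\sigma_{\max}^2/\sigma_{\min}^2$.

For $P=B$, Bai and Golub proved unconditional convergence and obtained the optimal values

$$\alpha^*=\frac{\sigma_{\min}+\sigma_{\max}}{2\sqrt{\sigma_{\min}\sigma_{\max}}},\qquad \beta^*=\frac{\sigma_{\min}\sigma_{\max}}{\alpha^*},\qquad \rho^*=\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\tag{1.2}$$

of the parameters and of the convergence factor.

Every AHSS step involves a system with the matrix

$$G=\beta C+\alpha^{-1}E^*P^{-1}E .$$

Bai and Golub propose to make this system cheap by exploiting the arbitrariness of $C$. One can push their idea further. A truncated conjugate gradient (CG) solve with $G$ is an exact solve for some other positive-definite $C$; see Section 2. Since every fixed $C$ gives convergence, may the inner iteration choose a new one at each step? If so, does the fourth root in (1.2) survive?

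We answer both questions. With Galerkin inner solves of relative accuracy $\delta$, and all other solves exact, convergence is guaranteed precisely when

$$\delta^2(\alpha^2-\mu^2)\,\sigma_{\max}^2<\mu^2\alpha\beta .\tag{1.3}$$

This condition is sufficient for every problem and every $P$, and it is necessary in the worst case over problems with the given $\mu$ and $\sigma_{\max}$. In particular, one CG step is enough when $\alpha\leqslant\mu$. For $P=B$ we then determine the best worst-case rate for every $\kappa$ and $\delta$, up to absolute constants. As $\kappa\to\infty$, the fourth root survives exactly when $\delta=O(\kappa^{-1/2})$.

The theory of inexact HSS iterations in Bai *et al.* (2003, 2008) gives sufficient conditions and needs a positive-definite Hermitian part, which (1.1) lacks. Sufficient conditions are also known for inexact Uzawa methods (Bramble *et al.*, 1997; Hu & Zou, 2002) and for inexact Chebyshev and second-order Richardson methods (Golub & Overton, 1988). Knyazev & Lashuk (2007) showed that variable preconditioning can remove the acceleration of CG.

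Our upper bounds rest on the classical small-gain, or circle, criterion, which Lessard *et al.* (2016) and Ugrinovskii *et al.* (2022) applied to momentum methods. For $P=B$ the error recurrence below is of heavy-ball type, and for a single singular value our disc condition corresponds to the stability condition in the latter paper. Here we also treat a matrix-valued momentum and exploit Galerkin orthogonality. The reduction to a scalar equation by Rayleigh quotients follows the spirit of Simoncini & Benzi (2004).

Section 2 describes the inexact iteration. Section 3 establishes the threshold and the optimal rate, and Section 4 treats ordinary CG as the inner solver. Section 5 evaluates the formulas on examples, Section 6 extends the analysis to variable shifts, and Section 7 concludes.

## 2. The inexact AHSS iterations

Let $0\leqslant\delta<1$ and $\widehat w=G^{-1}v$. We call $w$ a *$\delta$-Galerkin solution* of $Gw=v$ if

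$$w^*(v-Gw)=0\qquad\text{and}\qquad\|\widehat w-w\|_G\leqslant\delta\|\widehat w\|_G .\tag{2.1}$$

Given the first condition, the second is equivalent to

$$\|\widehat w-w\|_G\leqslant T\|w\|_G,\qquad T=\frac{\delta}{\sqrt{1-\delta^2}} .$$

Every iterate of preconditioned CG started from zero satisfies the first condition. So does the output of any inner solver once it has been rescaled by an exact line search.

**The inexact AHSS iteration method.** Starting from any $(y^{(0)},z^{(0)})$, repeat the following for $k=0,1,2,\dots$

*Step 1.* Solve $(\alpha P+B)u^{(k)}=2(f-By^{(k)}-Ez^{(k)})$.

*Step 2.* Set $v^{(k)}=E^*u^{(k)}+2(g+E^*y^{(k)})$.

*Step 3.* Find a $\delta$-Galerkin solution $w^{(k)}$ of $Gw=v^{(k)}$.

*Step 4.* Set $y^{(k+1)}=y^{(k)}+u^{(k)}-\alpha^{-1}P^{-1}Ew^{(k)}$ and $z^{(k+1)}=z^{(k)}+w^{(k)}$.

For $\delta=0$ and $P=B$ this is the iteration defined by the splitting (2.9) of Bai & Golub (2007). That splitting requires the factor $\alpha^{-1}$ in Step 4, although their printed procedure omits it. The choice in Step 3 may depend on the whole history of the iteration.

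Let $w\ne0$ satisfy (2.1), and put $a=v-\alpha^{-1}E^*P^{-1}Ew$. Then $w^*a=\beta w^*Cw>0$, so

$$\frac{aa^*}{w^*a}+I-\frac{ww^*}{w^*w}$$

is positive definite and maps $w$ to $a$. The inexact step is therefore an exact AHSS step with this matrix in place of $\beta C$.

For the analysis we take $f=0$ and $g=0$, so that the iterates are the errors. After a congruence we may assume $P=I$. The vector $h^{(k)}=y^{(k)}+\frac12u^{(k)}$ satisfies

$$(\alpha I+B)h^{(k)}=\alpha y^{(k)}-Ez^{(k)},\qquad(\alpha I-B)h^{(k)}=\alpha y^{(k+1)}+Ez^{(k+1)} .$$

Thus $(h^{(k)},z^{(k)})$ is an invertible linear image of the error, and

$$\begin{aligned}v^{(k)}&=2E^*h^{(k)},\qquad z^{(k+1)}=z^{(k)}+w^{(k)},\\(\alpha I+B)h^{(k+1)}&=(\alpha I-B)h^{(k)}-2Ez^{(k+1)} .\end{aligned}\tag{2.2}$$

We shall use the abbreviations

$$d=\frac\mu\alpha,\qquad r=\frac{1-d}{1+d},\qquad\tau_j=\frac{\sigma_j^2}{\alpha\beta+\sigma_j^2} .$$

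Our lower bounds come from *diagonal problems*, in which $P=I$, $B=\mu I$, and $E$, $C$ are real, square and diagonal. If $w_j^{(k)}=\zeta_j^{(k)}\widehat w_j^{(k)}$, then eliminating $z$ from (2.2) gives

$$(1+d)h_j^{(k+1)}=2\bigl(1-2\tau_j\zeta_j^{(k)}\bigr)h_j^{(k)}-(1-d)h_j^{(k-1)},\qquad k\geqslant1 .\tag{2.3}$$

Since $E$ is invertible, any $h^{(0)}$ and $h^{(1)}$ can be produced by a suitable initial guess.

## 3. Convergence analysis

For $d>0$ and $\rho>\sqrt{|r|}$, define

$$\Phi_d(\lambda)=\frac12-\frac14\Bigl((1+d)\lambda+\frac{1-d}\lambda\Bigr),\qquad\ell_\pm=\frac12\Bigl((1+d)\rho\pm\frac{1-d}\rho\Bigr).$$

Let $\mathcal E(d,\rho)\subset\mathbb C$ be the interior of the ellipse with centre $\frac12$, horizontal axis of length $\ell_+$ and vertical axis of length $\ell_-$. In particular,

$$\mathcal E(d,1)=\{s+\mathrm it:\ t^2<d^2s(1-s)\},$$

and this set grows with $d$.

LEMMA 3.1 Let $\rho>\sqrt{|r|}$. The equation $\Phi_d(\lambda)=a$ has a root with $|\lambda|\geqslant\rho$ if and only if $a\notin\mathcal E(d,\rho)$.

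*Proof.* We have $\Phi_d(\rho e^{\mathrm i\theta})=\frac12-\frac12(\ell_+\cos\theta+\mathrm i\ell_-\sin\theta)$. For $\rho>\sqrt{|r|}$, both $\ell_\pm$ are positive and increase continuously to infinity with $\rho$. The images of the circles of radius at least $\rho$ therefore fill exactly the complement of $\mathcal E(d,\rho)$. □

For a constant multiplier $\zeta_j$, the sequence $\lambda^k$ with $\lambda\neq0$ solves (2.3) exactly when $\Phi_d(\lambda)=\tau_j\zeta_j$. To treat arbitrary inner solves we use the following standard form of the small-gain theorem.

LEMMA 3.2 Let $\mathcal A,\mathcal B,\mathcal C$ be matrices and let $\rho>0$. Assume that the relations

$$x_{k+1}=\mathcal Ax_k+\mathcal Be_k,\qquad\|e_k\|\leqslant\|\mathcal Cx_k\|$$

have no solution $x_k=\lambda^kx$, $e_k=\lambda^ke$ with $x\ne0$ and $|\lambda|\geqslant\rho$. Then there are constants $c$ and $\widetilde\rho<\rho$ such that every solution satisfies $\|x_k\|\leqslant c\,\widetilde\rho^{\,k}\|x_0\|$.

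*Proof.* Taking $e=0$ shows that the spectral radius of $\mathcal A$ is less than $\rho$. Taking $x=(\lambda I-\mathcal A)^{-1}\mathcal Be$ shows that $\|\mathcal C(\lambda I-\mathcal A)^{-1}\mathcal B\|<1$ for $|\lambda|=\rho$. Both facts persist for some $\widetilde\rho<\rho$, and after rescaling we may assume $\widetilde\rho=1$.

Let $\gamma<1$ be the maximum of this norm on the unit circle. Parseval's identity, applied to the truncated sequence $e_0,\dots,e_n$, gives

$$\Bigl(\sum_{k\leqslant n}\|e_k\|^2\Bigr)^{1/2}\leqslant\Bigl(\sum_{k\leqslant n}\|\mathcal Cx_k\|^2\Bigr)^{1/2}\leqslant c_0\|x_0\|+\gamma\Bigl(\sum_{k\leqslant n}\|e_k\|^2\Bigr)^{1/2},$$

where $c_0$ depends only on the matrices. Hence $\|e_k\|\leqslant c_0\|x_0\|/(1-\gamma)$ for all $k$. The claim follows because $\sum_k\|\mathcal A^k\|<\infty$. □

Conditions (2.1) are invariant under a change of basis for $z$. In the upper bounds we may therefore also assume $C=I$ and $E^*E=\operatorname{diag}(\sigma_j^2)$.

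LEMMA 3.3 Let $K_\pm=\operatorname{diag}(k_j^\pm)$ with $0<k_j^-<k_j^+$, and put $K=\frac12(K_++K_-)$ and $\Delta=\frac12(K_+-K_-)$. Assume that in (2.2)

$$\|\Delta^{-1/2}(w^{(k)}-Kv^{(k)})\|\leqslant\|\Delta^{1/2}v^{(k)}\|\qquad\text{for all }k.\tag{3.1}$$

Let $\mathbb D_j$ be the closed disc with diameter $[a_j^-,a_j^+]$, where $a_j^\pm=\sigma_j^2k_j^\pm/\alpha$.

(i) If every $\mathbb D_j$ lies in $\mathcal E(d,1)$, then the errors tend to zero geometrically.

(ii) If $P=B$, $\sqrt{|r|}<\rho\leqslant1$ and every $\mathbb D_j$ lies in $\mathcal E(d,\rho)$, then the errors are $O(\rho^k)$.

*Proof.* We apply Lemma 3.2 to the state $(h,z)$, with $e=\Delta^{-1/2}(w-Kv)$. In case (i) we take $\rho=1$. A nonzero exponential solution with $|\lambda|\geqslant\rho$ would satisfy

$$(\lambda-1)z=w,\qquad\bigl(\lambda(\alpha I+B)-(\alpha I-B)\bigr)h=-2\lambda Ez .\tag{3.2}$$

Here $h\neq0$, since $h=0$ forces $z=0$. Normalize $\|h\|=1$ and put $\chi=h^*Bh/\alpha\geqslant d$. Multiplying the second equation by $(1-1/\lambda)h^*$ gives

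$$\Phi_\chi(\lambda)=\frac{v^*w}{4\alpha}.$$

Let $m_j=|v_j|^2/(4\sigma_j^2)$. Then $\sum_jm_j$ is the squared norm of the projection of $h$ on the range of $E$. By (3.1) we have $|v^*w-v^*Kv|\leqslant v^*\Delta v$, and so

$$\Phi_\chi(\lambda)\in\sum_jm_j\mathbb D_j .\tag{3.3}$$

(i) The set $\mathcal E(d,1)$ is open and convex, and its closure contains $0$. If $E^*h\ne0$, then (3.3) gives $\Phi_\chi(\lambda)\in\mathcal E(d,1)\subseteq\mathcal E(\chi,1)$, contrary to Lemma 3.1. If $E^*h=0$, then (3.2) gives $\lambda=(1-\chi)/(1+\chi)$, contrary to $|\lambda|\geqslant1$.

(ii) Now $B=I$ and $\chi=d$. Since $\lambda\ne r$, (3.2) shows that $h$ lies in the range of $E$, so $\sum_jm_j=1$. By convexity $\Phi_d(\lambda)\in\mathcal E(d,\rho)$, again contrary to Lemma 3.1. □

Galerkin orthogonality gives us a whole family of discs to choose from.

LEMMA 3.4 Let $0<\zeta_-<\zeta_+$ satisfy $(1/\zeta_--1)(1-1/\zeta_+)=T^2$. Then $\delta$-Galerkin solutions satisfy (3.1) with $K_\pm=\zeta_\pm G^{-1}$, for which $a_j^\pm=\tau_j\zeta_\pm$.

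*Proof.* Since $\widehat w-w$ is $G$-orthogonal to $w$,

$$\langle\widehat w-w/\zeta_+,\ \widehat w-w/\zeta_-\rangle_G=\|\widehat w-w\|_G^2-T^2\|w\|_G^2\leqslant0 .$$

Thus $w$ lies in the $G$-ball whose diameter joins $\zeta_-\widehat w$ to $\zeta_+\widehat w$. This is (3.1). □

THEOREM 3.1 Let $\alpha,\beta>0$ and $0\leqslant\delta<1$.

(i) If (1.3) holds, the inexact AHSS iteration converges geometrically to the solution of (1.1), for every initial guess and every choice of $\delta$-Galerkin solutions.

(ii) If (1.3) fails, there is a real problem with $p=q=2$ and the same $\mu$ and $\sigma_{\max}$ on which some initial guess and some choice of $\delta$-Galerkin solutions give errors that do not tend to zero.

*Proof.* Let $\tau=\max_j\tau_j$. Condition (1.3) is equivalent to

$$\tau\delta^2(1-d^2)<d^2(1-\tau).\tag{3.4}$$

(i) It suffices to find discs as in Lemma 3.4 that lie in $\mathcal E(d,1)$. If $d\geqslant1$, replace $d$ by a number slightly below $1$. This preserves (3.4) and shrinks the ellipse, so we may assume $d<1$.

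Put $\nu=(1-d^2)(1-\delta^2)\in(0,1)$, and let $\zeta_\pm$ be the roots of

$$\zeta^2-(1+\nu)\zeta+\nu(1-\delta^2)=0 .$$

They are positive and distinct. Since $(1-\zeta_-)(\zeta_+-1)=\nu\delta^2$ and $\zeta_-\zeta_+=\nu(1-\delta^2)$, Lemma 3.4 applies. Expansion gives

$$d^2s(1-s)-(s-a_j^-)(a_j^+-s)=(1-d^2)\bigl(s-\tau_j(1-\delta^2)\bigr)^2+\bigl(d^2-\tau_j(1-\nu)\bigr)s .$$

Condition (3.4) says that $\tau(1-\nu)<d^2$, so the right-hand side is positive for $s>0$. A point $s+\mathrm it\in\mathbb D_j$ has $s>0$ and $t^2\leqslant(s-a_j^-)(a_j^+-s)$. It therefore lies in $\mathcal E(d,1)$, and Lemma 3.3(i) applies.

(ii) Take the diagonal problem with $C=I_2$ and $E=\sigma_{\max}I_2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $w$ be the orthogonal projection of $\widehat w$ on the line obtained by rotating it through $\arcsin\delta$. This is a $\delta$-Galerkin solution, and

$$w=\zeta\widehat w,\qquad\zeta=1-\delta^2+\mathrm i\delta\sqrt{1-\delta^2}.\tag{3.5}$$

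Hence $h^{(k)}\in\mathbb C$ obeys (2.3) with this multiplier. The condition $\tau\zeta\in\mathcal E(d,1)$ reduces to $\tau\delta^2<d^2(1-\tau+\tau\delta^2)$, which is (3.4). When it fails, Lemma 3.1 provides a solution $h^{(k)}=\lambda^k$ with $|\lambda|\geqslant1$. □

Two special cases deserve mention.

- If $\alpha\leqslant\mu$, then (1.3) always holds. One CG step with a fixed Hermitian positive-definite preconditioner satisfies (2.1) with a fixed $\delta<1$. Any positive numbers of such inner steps therefore give convergence, for all $\beta$ and $C$.
- If $P=B$, $\kappa>1$ and the parameters are those of (1.2), then (1.3) becomes

$$\delta<\frac2{\sqrt\kappa-1}.\tag{3.6}$$

We next retune the parameters for a given tolerance. Let $P=B$ and fix an interval $[\sigma_{\min},\sigma_{\max}]$. Denote by $\varrho(\alpha,\beta,\delta)$ the supremum of

$$\limsup_{k\to\infty}\|(y^{(k)}-y,\ z^{(k)}-z)\|^{1/k}$$

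over all $B,E,C$ whose $\sigma_j$ lie in this interval, all initial guesses and all $\delta$-Galerkin solutions.

THEOREM 3.2 Let $P=B$, $0\leqslant\delta<1$ and $N=\max\{\kappa^{1/4},\,T\kappa^{3/4},\,T^2\kappa\}$. Then

$$\frac1{33N}\leqslant1-\inf_{\alpha,\beta>0}\varrho(\alpha,\beta,\delta)\leqslant\frac8N .$$

With $\epsilon=1/(1+\sqrt\kappa)$, the bound $\varrho\leqslant1-1/(33N)$ holds for

$$\alpha=\max\Bigl\{1,\ \frac1{2\sqrt{\epsilon+T^2/\epsilon}}\Bigr\},\qquad\beta=\frac{\sigma_{\min}\sigma_{\max}}\alpha .\tag{3.7}$$

*Proof.* Here $d=1/\alpha$. For $\sqrt{|r|}<\rho<1$, the real vertices of $\mathcal E(d,\rho)$ are $e$ and $1-e$, where

$$e=\Phi_d(\rho)=\tfrac14(1-\rho)(1+d)(1-r/\rho).$$

If $r>0$, then $\frac12(1-r)\leqslant1-\sqrt r\leqslant1-r/\rho\leqslant1-r$. If $r\leqslant0$, then $1-r/\rho\geqslant1-r$, with equality for $r=0$. Since $(1+d)(1-r)=2d$, we obtain

$$e\geqslant\tfrac14d(1-\rho)\quad\text{always},\qquad e\leqslant\tfrac12d(1-\rho)\quad\text{if }d\leqslant1 .\tag{3.8}$$

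*The parameters (3.7).* For these, $d\leqslant1$ and $\tau_j\in[\epsilon,1-\epsilon]$. Put

$$X=1+\frac{2T^2}\epsilon,\qquad\zeta_-=\frac1X,\qquad\zeta_+=\frac1{1-\epsilon/2},\qquad\rho=1-\frac\epsilon{2dX}.$$

Lemma 3.4 applies, and the endpoints $a^\pm=\tau_j\zeta_\pm$ satisfy

$$[a^-,a^+]\subseteq\Bigl[\frac\epsilon X,\,1-\frac\epsilon2\Bigr],\qquad a^+-a^-\leqslant\frac\epsilon2+\frac{2T^2}\epsilon .$$

If $d=1$, then $r=0$ and $\rho>0$. If $d<1$, then $d^2\geqslant4\epsilon$, so $1-\rho\leqslant d/8$ and $\rho^2\geqslant1-d/4>r$. In both cases (3.8) gives $e\leqslant\epsilon/(4X)$, whence $[a^-,a^+]\subset(e,1-e)$.

If $d=1$, the ellipse is a disc, and it contains every $\mathbb D_j$. If $d<1$, then $\ell_+=1-2e\leqslant1$ and $\ell_-=(1+d)\rho-\ell_+\geqslant\frac34d$. Consequently,

$$a^+-a^-\leqslant d^2/2\leqslant\ell_-^2/\ell_+ .$$

For $s\in[a^-,a^+]$, each of $s-a^-$ and $a^+-s$ is at least their product divided by $a^+-a^-$. Writing $s-e=(s-a^-)+(a^--e)$ and $1-e-s=(a^+-s)+(1-e-a^+)$, and multiplying out, we find

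$$(s-a^-)(a^+-s)<\frac{a^+-a^-}{\ell_+}(s-e)(1-e-s)\leqslant\frac{\ell_-^2}{\ell_+^2}(s-e)(1-e-s).$$

So again $\mathbb D_j\subset\mathcal E(d,\rho)$. Lemma 3.3(ii) yields $\varrho\leqslant\rho$. Finally, $1/\epsilon\leqslant2\sqrt\kappa$ gives

$$\frac1{1-\rho}=\frac{2d}\epsilon+\frac{4dT^2}{\epsilon^2}\leqslant\frac4{\epsilon^{1/2}}+\frac{4T}{\epsilon^{3/2}}+\frac{4T^2}{\epsilon^2}\leqslant(12\sqrt2+16)N<33N .$$

*Arbitrary parameters.* We may assume $\varrho<1$. Take any $\rho\in(\varrho,1)$. Exact solves are admissible and the two characteristic roots of (2.3) have product $r$, so $\rho^2>|r|$. This implies $1-\rho\leqslant d$, because $r\geqslant(1-d)^2$ for $d<1$.

Put $u=\alpha\beta/\sigma_{\max}^2$. The extreme possible values of $\tau_j$ are $\tau_-=1/(1+\kappa u)$ and $\tau_+=1/(1+u)$. Use exact solves at $\sigma_{\max}$ and the rule (3.5) at $\sigma_{\min}$. By Lemma 3.1, both $\tau_+$ and $\tau_-\zeta$ lie in $\mathcal E(d,\rho)$. Hence

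$$e<1-\tau_+<u,\qquad e<\tau_-(1-\delta^2)<\frac1{\kappa u(1+T^2)}.\tag{3.9}$$

In particular $e<\kappa^{-1/2}$. By (3.8), $(1-\rho)^2\leqslant4e$, so $1-\rho\leqslant2\kappa^{-1/4}$. This settles the case $T=0$. For $T>0$ it remains to prove

$$1-\rho\leqslant\frac8{T\kappa^{3/4}}\qquad\text{and}\qquad1-\rho\leqslant\frac8{T^2\kappa}.\tag{3.10}$$

Suppose first that $d<\frac12$. Theorem 3.1(ii) forces (1.3), which gives $d^{-2}\leqslant4u/(3\delta^2)$. We use $1-\rho\leqslant4e/d$ and $\delta^2(1+T^2)=T^2$. The second bound in (3.9) yields

$$1-\rho\leqslant\frac{2e}{d^2}\leqslant\frac8{3T^2\kappa}.$$

The geometric mean of the two bounds in (3.9), with weights $\frac14$ and $\frac34$, yields

$$1-\rho\leqslant\frac{8\sqrt u}{\sqrt3\,\delta}\cdot\frac{u^{1/4}}{\bigl(\kappa u(1+T^2)\bigr)^{3/4}}\leqslant\frac8{\sqrt3\,T\kappa^{3/4}} .$$

Suppose next that $d\geqslant\frac12$. Take a diagonal problem with $\tau_1=\tau_-$ and $\tau_2=\tau_+$. Let $\widehat w_j=x_jw_j$, where

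$$x_1=\tau_-/e>1,\qquad x_2=\tau_+/(1-e)<1 .$$

Since $\Phi_d(\rho)=e$ and $\Phi_d(-\rho)=1-e$, recurrence (2.3) has the solutions $h^{(k)}=(c_1\rho^k,\ c_2(-\rho)^k)$. The two components carry constant fractions $n_1,n_2$ of $\|w^{(k)}\|_G^2$. Choose $c_1,c_2$ so that $n_1x_1+n_2x_2=1$. Then the first condition in (2.1) holds at every step, and

$$\frac{\|\widehat w-w\|_G^2}{\|w\|_G^2}=(x_1-1)(1-x_2)\leqslant\frac{\tau_-(1-\tau_+)}e\leqslant\frac1{\kappa e}.$$

This run cannot be admissible, because $\rho>\varrho$. Therefore $e<1/(T^2\kappa)$. Together with $e<\kappa^{-1/2}$, this gives $e<1/(T\kappa^{3/4})$. Since $1-\rho\leqslant8e$, (3.10) follows.

Letting $\rho$ decrease to $\varrho$ completes the proof. □

Thus the best worst-case number of steps per digit passes through three regimes.

| Inner accuracy | $T\leqslant\kappa^{-1/2}$ | $\kappa^{-1/2}\leqslant T\leqslant\kappa^{-1/4}$ | $T\geqslant\kappa^{-1/4}$ |
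|---|---|---|---|
| Order of steps per digit | $\kappa^{1/4}$ | $T\kappa^{3/4}$ | $T^2\kappa$ |

At any fixed positive tolerance the order is $\kappa$, however the parameters are chosen.

## 4. Inner conjugate gradient iterations

The rule (3.5) is not a CG iteration with a fixed preconditioner. We now show that ordinary CG also causes divergence. In this section $P=B=I$, and CG is unpreconditioned and started from zero.

Given $\tau_j\in(0,1)$ and $\gamma_j>0$, the diagonal problem

$$E=\operatorname{diag}\bigl(\sqrt{\alpha\tau_j\gamma_j}\bigr),\qquad C=\operatorname{diag}\bigl((1-\tau_j)\gamma_j/\beta\bigr)$$

has these values of $\tau_j$, and $G=\operatorname{diag}(\gamma_j)$. For $q=2$, CG is exact after at most two steps. One step gives

$$\zeta_j=\gamma_j/\overline\gamma,\qquad\overline\gamma=v^*Gv/v^*v .\tag{4.1}$$

LEMMA 4.1 Let $0<d\leqslant c<1$. The recurrence

$$(1+d)h_{k+1}=2(-1)^kc\,h_k-(1-d)h_{k-1}$$

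has a real solution without zero terms such that $h_{k+2}=\lambda h_k$, where $\lambda\leqslant-1$. If $c>d$, then $\lambda<-1$.

*Proof.* The two-step transfer matrix has determinant $r^2$ and trace $-(1+r)^2c^2-2r$. Its characteristic polynomial takes the value $(1+r)^2(d^2-c^2)$ at $-1$, which gives the eigenvalue $\lambda$. If the corresponding solution had $h_k=0$, then $\lambda h_{k-1}=h_{k+1}=-rh_{k-1}$. This would force $h_{k-1}=0$, and the solution would vanish. □

THEOREM 4.1 Let $P=B$, $\alpha>1$ and $\beta>0$. There are a problem with $p=q=2$ and an initial guess for which the errors grow exponentially when Step 3 uses alternately one and two CG steps. For every $\kappa>17+12\sqrt2$ this occurs at the optimal parameters (1.2).

*Proof.* Choose $c\in(d,1)$ and put $m=(1+c)/(1-c)$. Let

$$\tau_1=\tfrac12(1+c),\qquad\tau_2=\tfrac12(1-c),\qquad G=\operatorname{diag}(1/m,\,m).$$

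An exact solve gives the coefficients $1-2\tau_j\zeta_j=-c,\ c$ for $j=1,2$. If $v_1^2=mv_2^2\neq0$, then $\overline\gamma=1$, and one CG step gives the coefficients $c,\ -c$.

Let $h_1^{(k)}$ be the solution from Lemma 4.1. Let $h_2^{(k)}$ be a multiple of $h_1^{(k+1)}$, scaled so that $v_1^2=mv_2^2$ at $k=0$. Both components are multiplied by $\lambda<-1$ every two steps, so this relation holds at all even $k$. The sequence is therefore generated by one CG step at even $k$ and an exact solve at odd $k$.

This problem has $\kappa=m^2$, $\sigma_{\min}\sigma_{\max}=\alpha\beta$ and $\alpha^*=(1-c^2)^{-1/2}$. We may take $\alpha=\alpha^*$ whenever $c>1/\alpha^*$, that is, whenever $m>3+2\sqrt2$. □

The bound $\alpha\leqslant1$ for unconditional convergence is thus sharp for CG as well. The next theorem shows the same for the order of (3.6).

THEOREM 4.2 There are absolute constants $c_0$ and $\kappa_0$ with the following property. For each $\kappa\geqslant\kappa_0$ there are a problem with $P=B$ and this value of $\kappa$, an initial guess, and a choice of one or two CG steps in each outer step, such that every inner relative error is at most $c_0\kappa^{-1/2}$ and the iteration with the optimal parameters (1.2) is unbounded.

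*Proof.* Let $\alpha=\alpha^*\geqslant2\cdot10^8$, and let $M$ be the largest even integer not exceeding $10^{-8}\alpha$. Put

$$M_1=18M,\qquad M_2=M,\qquad\theta_j=1/M_j,\qquad\gamma=\theta_1^2/25 .$$

Take $G=\operatorname{diag}(1,1+\gamma)$ and $2\tau_j-1=\sqrt{1-d^2}\cos\theta_j$. At the optimal parameters the extreme singular values correspond to $2\tau-1=\pm\sqrt{1-d^2}$. We append two diagonal components with these extreme values and zero initial error. They play no further part.

By (4.1), after one CG step the numbers $\phi_j=1-\zeta_j$ satisfy

$$\phi_1\geqslant0\geqslant\phi_2,\qquad\gamma/2\leqslant\phi_1-\phi_2\leqslant\gamma .$$

After two steps $\phi_j=0$. The inner relative error is therefore at most $\gamma=O(\alpha^{-2})=O(\kappa^{-1/2})$.

Substitute $h_j^{(k)}=(-\sqrt r)^kx_j^{(k)}$ in (2.3). This gives

$$x_j^{(k+1)}=(2\cos\theta_j-\varepsilon_j)x_j^{(k)}-x_j^{(k-1)},\qquad\varepsilon_j=\frac{4\tau_j}{\sqrt{1-d^2}}\,\phi_j ,$$

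where $\phi_j$ depends on $k$ and its coefficient lies in $[2,5]$. We introduce the discrete Prüfer variables (cf. Kiselev *et al.*, 1998)

$$W_j^{(k)}=e^{\mathrm i\theta_j}x_j^{(k)}-x_j^{(k-1)}=|W_j^{(k)}|\,e^{\mathrm i\psi_j},$$

and start with $W_j^{(1)}\ne0$. With $\eta_j=\varepsilon_j/\sin\theta_j$ we obtain

$$W_j^{(k+1)}=e^{\mathrm i\theta_j}W_j^{(k)}\bigl(1-\eta_je^{-\mathrm i\psi_j}\sin\psi_j\bigr).\tag{4.2}$$

Since $|\eta_j|\leqslant6\gamma/\theta_j<\theta_j/4$, the phase $\psi_j$ advances at every step by an amount in $[\theta_j/2,\,3\theta_j/2]$.

Call an outer step *active* if $\sin2\psi_1\leqslant-\frac12$ and $\sin2\psi_2\geqslant\frac12$. Use one CG step at active steps and two at all others. The other steps preserve $|W_j|$. At an active step, the last factor in (4.2) has real part at least $1+|\eta_j|/4$. Since $|\eta_1|+|\eta_2|\geqslant\gamma M$, the product $|W_1W_2|$ grows by a factor of at least $1+\gamma M/4$.

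Each of the two phase conditions holds on a $\pi$-periodic family of intervals of length $\pi/3$. Over any $9M_j$ consecutive indices, $\psi_j$ advances by more than $4\pi/3$. It therefore crosses one such interval completely, and stays in it for at least $M_j/2$ consecutive indices. Apply this first to $j=1$ and then, within the resulting $9M$ indices, to $j=2$. Every block of $162M$ steps thus contains at least $M/2$ active ones.

Over such a block, $r^k|W_1^{(k)}W_2^{(k)}|$ is multiplied by at least

$$(1-2d)^{162M}\Bigl(1+\frac{\gamma M^2}8\Bigr)\geqslant(1-324\cdot10^{-8})\Bigl(1+\frac1{64800}\Bigr)>1 .$$

As $r^{k/2}|W_j^{(k)}|\leqslant|h_j^{(k)}|+|h_j^{(k-1)}|$, the errors are unbounded. □

The constants from this proof are very large, so Theorem 4.2 is a statement about the exponent only.

## 5. Numerical illustration

The figures below are evaluations of our formulas and do not come from computer experiments.

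EXAMPLE 5.1 Take $\kappa=81$ in Theorem 4.1, so that $c=4/5$, $\alpha^*=5/3$ and $r=1/4$. With exact solves the convergence factor is $1/2$. With alternately one and two CG steps we have $\lambda=-(3+2\sqrt2)/4$. The error then grows on average by a factor $(1+\sqrt2)/2\approx1.21$ per step.

EXAMPLE 5.2 Table 1 uses the data in Table 1 of Bai & Golub (2007), for their test problem on an $m\times m$ grid with optimal parameters. It lists the tolerance bound (3.6) and the bound on the shift ratio $\Gamma$ from Theorem 6.1 below. These bounds guarantee convergence, although they need not be attained on this particular problem.

TABLE 1 *Bounds on the inner tolerance and on the shift ratio*

| $m$ | 8 | 16 | 24 | 32 | 48 |
|---|---|---|---|---|---|
| $\kappa$ | 14.17 | 47.40 | 99.90 | 171.73 | 373.18 |
| Bound on $\delta$ | 0.723 | 0.340 | 0.222 | 0.165 | 0.109 |
| Bound on $\Gamma$ | 96 | 25 | 14 | 9.7 | 6.4 |

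## 6. Further extensions

The shift may also be changed on purpose, for instance when $\beta$ is estimated during the iteration. We return to a general $P$ and replace Step 3 by the exact solution of

$$G_kw^{(k)}=v^{(k)},\qquad G_k=C_k+\alpha^{-1}E^*P^{-1}E,\qquad\beta C\preceq C_k\preceq\Gamma\beta C .\tag{6.1}$$

The Hermitian matrices $C_k$ are otherwise arbitrary.

THEOREM 6.1 Let $\alpha,\beta,\mu>0$ and $\Gamma>1$. The iteration with (6.1) converges for all problems (1.1) with the given $\mu$, all sequences $C_k$ and all initial guesses if and only if

$$\sqrt\Gamma\,(\alpha-\mu)<\alpha+\mu .\tag{6.2}$$

In that case the convergence is geometric.

*Proof.* Put $\omega=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, so that (6.2) reads $\omega<d$. We normalize as in Lemma 3.3 and take

$$K_+=(\beta I+E^*E/\alpha)^{-1},\qquad K_-=(\Gamma\beta I+E^*E/\alpha)^{-1}.$$

Then $K_-\preceq G_k^{-1}\preceq K_+$. Hence $\|\Delta^{-1/2}(G_k^{-1}-K)\Delta^{-1/2}\|\leqslant1$, which implies (3.1).

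The numbers $\xi_\pm=a_j^\pm/(1-a_j^\pm)$ have ratio $\xi_+/\xi_-=\Gamma$. For $s\in[a_j^-,a_j^+]$ and $\xi=s/(1-s)$,

$$\frac{(s-a_j^-)(a_j^+-s)}{s(1-s)}=\frac{(\xi-\xi_-)(\xi_+-\xi)}{\xi\,(1+\xi_-)(1+\xi_+)}\leqslant\frac{(\sqrt{\xi_+}-\sqrt{\xi_-})^2}{(\sqrt{\xi_+}+\sqrt{\xi_-})^2}=\omega^2 .$$

If $\omega<d$, every $\mathbb D_j$ lies in $\mathcal E(d,1)$, and Lemma 3.3(i) gives convergence.

If $\omega\geqslant d$, take $p=q=1$, $P=C=1$, $B=\mu$ and $E^2=\alpha\beta\sqrt\Gamma$. Let $C_k$ alternate between $\Gamma\beta$ and $\beta$. The error recurrence is that of Lemma 4.1 with $c=\omega$, so it has a solution that does not tend to zero. □

For $\alpha\leqslant\mu$, every finite ratio $\Gamma$ is allowed. For $P=B$, $\kappa>1$ and $\alpha=\alpha^*$, condition (6.2) becomes $\Gamma<(\rho^*)^{-4}$, which is about $1+8\kappa^{-1/4}$ for large $\kappa$.

## 7. Conclusion

The two main properties of AHSS respond differently to truncation of the Schur complement solve. Unconditional convergence persists when $\alpha\leqslant\mu$, and this bound is sharp both for Galerkin solves and for variable shifts. For $P=B$, a worst-case rate of fourth-root order requires Galerkin solves of relative accuracy $O(\kappa^{-1/2})$. For coarser solves, (3.7) gives parameters whose worst-case rate is optimal up to a constant.

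For ordinary CG we have determined only the order of the critical tolerance at the optimal parameters, with the step counts chosen unfavourably. Its exact value, the behaviour under a fixed number of inner steps when $\alpha>\mu$, and the effect of inexact solves in Step 1 remain to be studied.

## References

BAI, Z.-Z. & GOLUB, G. H. (2007) Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems. *IMA J. Numer. Anal.*, **27**, 1–23.

BAI, Z.-Z., GOLUB, G. H. & NG, M. K. (2003) Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.*, **24**, 603–626.

BAI, Z.-Z., GOLUB, G. H. & NG, M. K. (2008) On inexact Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *Linear Algebra Appl.*, **428**, 413–440.

BAI, Z.-Z., GOLUB, G. H. & PAN, J.-Y. (2004) Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems. *Numer. Math.*, **98**, 1–32.

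BENZI, M. & GOLUB, G. H. (2004) A preconditioner for generalized saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 20–41.

BRAMBLE, J. H., PASCIAK, J. E. & VASSILEV, A. T. (1997) Analysis of the inexact Uzawa algorithm for saddle point problems. *SIAM J. Numer. Anal.*, **34**, 1072–1092.

GOLUB, G. H. & OVERTON, M. L. (1988) The convergence of inexact Chebyshev and Richardson iterative methods for solving linear systems. *Numer. Math.*, **53**, 571–593.

HU, Q.-Y. & ZOU, J. (2002) Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems. *Numer. Math.*, **93**, 333–359.

KISELEV, A., LAST, Y. & SIMON, B. (1998) Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Commun. Math. Phys.*, **194**, 1–45.

KNYAZEV, A. V. & LASHUK, I. (2007) Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, **29**, 1267–1280.

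LESSARD, L., RECHT, B. & PACKARD, A. (2016) Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, **26**, 57–95.

SIMONCINI, V. & BENZI, M. (2004) Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems. *SIAM J. Matrix Anal. Appl.*, **26**, 377–389.

UGRINOVSKII, V., PETERSEN, I. R. & SHAMES, I. (2022) Global convergence and asymptotic optimality of the heavy ball method for a class of non-convex optimization problems. arXiv:2202.02914.
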